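# Learning with Annotation Noise: Exact Rates and Exact Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Annotated data mix easy instances, which receive the right label, with hard ones, whose labels are coin flips. Such noise has been argued to be mild for 0-1 loss minimization and harmful for the voted perceptron. We sharpen both claims. Given $N$ uniform examples from the $d$-dimensional cube, of which a fraction $\gamma$ is hard, every 0-1 loss minimizer errs on a fraction $O(\sqrt{\gamma d/N}+(d/N)\ln\ln(N/d))$ of the easy instances. This is tight for $d^3\le N\le 2^{d/2}$. Refitting by maximum margin removes the iterated logarithm and is optimal among all learners. The voted perceptron, under its exact dynamics, can err on a fraction $\gamma^{O(1/\ln\ln(1/\gamma))}$ of the easy instances however large the sample.

## 1 Introduction

Annotators do not err uniformly across a dataset. In the model of Beigman Klebanov and Beigman (2009), an instance is either **easy**, and is labeled correctly, or **hard**, and is labeled by a coin flip.

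Beigman and Beigman Klebanov (2009) studied halfspaces on the uniform cube under this model. Their Theorem 1 puts the worst-case damage to 0-1 loss minimization at order $1/\sqrt N$, for a constant noise rate and $N$ proportional to $2^d$. They also obtained an error of order $\gamma$ for a simplified voted perceptron whose hyperplane never rotates, and left the real algorithm untreated.

General theory bounds the excess error of a 0-1 loss minimizer by
$$O\big(\sqrt{\gamma d\ln(1/\gamma)/N}+(d/N)\ln(N/d)\big),$$
which is sharp for general classes and distributions (see Hanneke et al., 2024). With coin flips, the first logarithm is easy to remove. The second is known to be removable for homogeneous halfspaces under spherical or log-concave distributions (Long, 2003; Balcan and Long, 2013), and for the maximum margin classifier on noiseless data (Bousquet et al., 2020). Neither result covers arbitrary minimizers on the cube, for which we know of no earlier improvement. The lower bound of order $\sqrt{\gamma d/N}$ due to Devroye and Lugosi (1995) lets the adversary choose the distribution of instances.

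As for tractable methods, minimizing a convex loss can leave an error that does not vanish (Awasthi et al., 2015), and that is superlinear in the rate of adversarial noise (Diakonikolas et al., 2020). These results concern minimizers, rather than votes over a training run. Specially designed learners do better, both on Gaussian data (Diakonikolas et al., 2022) and on the cube, where error $O(\gamma\ln^5(1/\gamma))$ is attainable in polynomial time (Diakonikolas et al., 2026).

This article asks how large the following quantity can really be.

**Definition 1** *The* **hard case bias** *$\tau$ of a classifier is the fraction of the easy instances that it misclassifies.*

We count every error on an easy instance, so $\tau$ includes ordinary sampling error.

Section 2 determines the worst-case bias under 0-1 loss as a function of $N$, $d$ and $\gamma$. The main step replaces $\ln(N/d)$ by $\ln\ln(N/d)$, and we show that this is the right factor. Section 3 proves that the real voted perceptron can sustain a bias exceeding every fixed power of $\gamma$. Section 4 discusses the implications and the limits of these results.

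## 2 0-1 Loss

Let $P$ be the uniform distribution on $I_d=\{-1,1\}^d$, and call $P(X)$ the *mass* of $X$. A *halfspace* is a function $\operatorname{sgn}(\langle w,x\rangle-\psi)$, with $\operatorname{sgn}0=1$. A *configuration* consists of a halfspace $f$ and a set $A$ of hard instances with $P(A)\le\gamma\le1/2$. The sample has $N$ independent instances drawn from $P$. An instance $x\notin A$ is labeled $f(x)$, and each occurrence of an instance in $A$ is labeled by a fresh fair coin.

A *minimizer* is a halfspace with the fewest mistakes on the sample. Write $\tilde x=(x,1)$. For a separable set $R$ of examples, let $\theta(R)$ be the shortest vector with $y\langle\theta,\tilde x\rangle\ge1$ for all $(x,y)\in R$. To *refit* a minimizer is to replace it by $\operatorname{sgn}\langle\theta(R),\tilde x\rangle$, where $R$ is the set of examples it gets right. The result is again a minimizer.

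Throughout, $C$ and $c$ are positive absolute constants whose values may change.

**Theorem 1** *Let $N\ge16d$, $0<\delta<1$ and $\Delta=d+\ln(1/\delta)$.*

*(a) In every configuration, with probability at least $1-\delta$, every minimizer has*
$$\tau\le C\Big(\sqrt{\frac{\gamma\Delta}N}+\frac\Delta N+\frac dN\ln\ln\frac Nd\Big).$$

*(b) For refitted minimizers, the same holds without the last term.*

*(c) Let $d$ be large, $N\le2^{d+2}$ and $\max(\gamma,d/N)\ge2^{-d/2}$. Every learner has $\mathbb E\tau\ge c(\sqrt{\gamma d/N}+d/N)$ in some configuration.*

*(d) Let $d^3\le N\le2^{d/2}$. In some configuration, with probability tending to 1 as $d\to\infty$, the minimizer with the largest positive region has $\tau\ge c\frac dN\ln\ln\frac Nd$.*

**Idea of the proof:** A halfspace can gain only about $\sqrt{\gamma Nd}$ from the coin flips, so a minimizer errs on few easy examples. It remains to show that every large error set is well represented in the sample. For sets of mass $2^{-k}$, the general theory pays for $2^{O(kd)}$ possibilities. We reduce this to $k^{O(d)}$, by one argument in low dimension and another in high dimension.

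We use three published facts.

**(F1)** Consider a class of subsets of a set $U$, with VC dimension at most $v\ge1$. If $\varepsilon N\ge C(v\ln(2+P(U)/\varepsilon)+\ln(1/\delta))$, then with probability at least $1-\delta$, every member of mass at least $\varepsilon$ contains at least $\varepsilon N/4$ sample points. This is the relative deviation bound of Vapnik and Chervonenkis (see Blumer et al., 1989) applied inside $U$, with a Chernoff bound on the number of points in $U$.

**(F2)** For any $H$ points $x_i$ and independent fair signs $y_i$, we have $\mathbb E\max_g|\sum_i y_ig(x_i)|\le C\sqrt{Hd}$, where $g$ ranges over halfspaces (Dudley, 1978).

**(F3)** If $\Pi$ is an orthogonal projection of rank $r$ and $x$ is uniform on a cube, then $\Pr(\|\Pi x-a\|<\sqrt r/2)\le2e^{-cr}$ for every $a$ (Rudelson and Vershynin, 2013).

### 2.1 Error Sets

The *error set* of a halfspace $g$ is $\{x\notin A:g(x)\ne f(x)\}$. These sets form a class of VC dimension at most $d+1$.

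**Lemma 2** *Let $k\ge2$ be an integer, $\varepsilon=2^{-k}$, $P(A)\le k\varepsilon$ and $\varepsilon N\ge C(d\ln k+\ln(1/\delta))$. With probability at least $1-\delta$, every error set of mass at least $\varepsilon$ contains at least $\varepsilon N/64$ sample points.*

For bounded $k$ this follows from (F1), so we assume that $k$ is large.

**Proof for $d<k^{13}$:** We combine random sampling in the manner of Clarkson and Shor (1989), a triangulation of the version space as in Braverman et al. (2021), and Bárány's volume bound for 0/1 polytopes (see Ziegler, 2000).

If $\varepsilon<2^{-d}$, a Chernoff bound for each of the $2^d$ points suffices. Otherwise put $n=d+1$, $\bar x=f(x)\tilde x$ and
$$E_\theta=\{x\notin A:\langle\theta,\bar x\rangle<0\},\qquad\theta\in\mathbb R^n.$$
Every error set is $E_\theta$ for a generic $\theta$. As $\theta$ moves along a generic segment towards a vector representing $f$, points leave $E_\theta$ one at a time. It therefore suffices to treat generic $\theta$ with $\varepsilon\le P(E_\theta)\le2\varepsilon$.

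Form an auxiliary set $Z$ by drawing $d/\varepsilon$ uniform points and discarding the hard ones. Call $Z$ *good* if it meets every $E_{\theta'}$ of mass at least $C_1k\varepsilon$. By (F1), for a suitable constant $C_1$, this fails with probability at most $e^{-5d}$. Also, $Z$ misses a given one of our sets $E_\theta$ with probability at least $(1-2\varepsilon)^{d/\varepsilon}\ge e^{-4d}$. There are at most $2^{n^2}$ halfspaces. Hence there is a fixed list of $e^{O(d)}$ good sets such that each of our $E_\theta$ misses one of them.

For such a $Z$, and the closed orthant $O$ containing $\theta$, let
$$K=\{\theta'\in O:\langle\theta',\bar z\rangle\ge0\text{ for all }z\in Z\}.$$
This cone is pointed and has $\theta$ in its interior. Its dual $K^*$ is thus pointed and full-dimensional, and is generated by vectors in $\{-1,0,1\}^n$.

Triangulate $K^*$ using these generators. The generators of each simplicial cone form, with the origin, a simplex of volume at least $1/n!$ inside $[-1,1]^n$. So there are at most $2^nn!$ such cones. Every maximal chain of faces of $K^*$ is obtained by intersecting $K^*$ with the spans of a maximal chain of faces of one of them. Thus $K^*$, and by duality $K$, has at most $2^n(n!)^2$ maximal chains. Barycentric subdivision splits $K$ into at most that many simplicial cones.

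If $\theta$ lies in the piece generated by $\theta_1,\dots,\theta_n\in K$, then $E_\theta\subseteq U=\bigcup_iE_{\theta_i}$. Each $E_{\theta_i}$ misses $Z$, so $P(U)\le C_1nk\varepsilon$. Since $d<k^{13}$, there are $k^{O(d)}$ sets $U$ in all, each with $P(U)/\varepsilon\le k^{O(1)}$. Apply (F1) inside each and take a union bound. □

**Proof for $d\ge k^{13}$:** For each $g$ with error mass at least $\varepsilon$, fix a representation $g=\operatorname{sgn}\ell$, where $\ell(x)=\langle w,x\rangle-\psi$ never vanishes on $I_d$. Put $D=\{f=-1,\ \ell>0\}$. We treat those $g$ with $P(D\setminus A)\ge\varepsilon/2$; the others are handled by negating $f$ and $g$.

Scale $\ell$ so that 1 is a median of $\ell$ on $D\setminus A$. Since $P(A)\le k\varepsilon$, we have $P(D)\le3kP(D\setminus A)$, and hence
$$P(f=-1,\ 0<\ell\le1)\ge P(D)/(6k).\tag{1}$$

*Step 1: a partition that depends only on $f$.* Divide the coordinates into $m=k^{10}$ blocks of nearly equal size. For each block $J$, sort $\{-1,1\}^J$ by its contribution to a fixed linear form defining $f$. Cut the sorted list into $B=4^k$ consecutive *buckets* of equal size. A *cell* is a product of buckets, one per block, so cells are indexed by $\{1,\dots,B\}^m$.

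If $f=1$ somewhere in a cell, then $f=1$ throughout every later cell on the same line in direction $(1,\dots,1)$. There are at most $mB^{m-1}$ such lines. The cells where $f$ is not constant therefore have total mass at most $m/B$.

Let $r=k^2$. Call a bucket of $J$ *flat* for $g$ if $\langle w_J,x_J\rangle$ lies in one interval of length 1 on all but at most a fraction $1/(2r)$ of the bucket. Call a block flat if one of its buckets is flat.

*Step 2: at most $k^9$ blocks are not flat.* We adapt the antichain argument of Erdős (1945), with the random chains of Lubell (1966). Suppose that more than $k^9$ blocks are not flat, and let $x$ be uniform in a cell where $f\equiv-1$.

In the cell's bucket in each non-flat block, take a maximal matching of points whose values $\langle w_J,x_J\rangle$ differ by more than 1. The unmatched values lie in an interval of length 1, so more than a fraction $1/(2r)$ of the bucket is matched. In each block, reveal the pair containing $x_J$ if there is one, and reveal $x_J$ otherwise.

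The blocks are independent. By a Chernoff bound, the number $M$ of revealed pairs is at least $k^6$, except with probability $e^{-k^2}$. Given what is revealed,
$$\ell=a_0+\sum_{i=1}^Ma_i\xi_i,$$
where $a_1,\dots,a_M>1$ and $\xi$ is uniform on $\{0,1\}^M$.

Assume $M\ge k^6$. The levels of $\{0,1\}^M$ above $(\frac12+k^{-2})M$ have probability at most $e^{-k^2}$, by Hoeffding's inequality. Starting from any lower level $s$, the next $24k$ ratios of consecutive binomial coefficients are at least $1-5/k^2$. Hence
$$\sum_{i=1}^{24k}\binom M{s+i}\ge12k\binom Ms.$$
A maximal chain meets $\{0<\ell\le1\}$ at most once, and has $\ell>0$ from then on. Give its element at level $s$ the weight $2^{-M}\binom Ms$, and average over all chains. This yields
$$\Pr(0<\ell\le1)\le\Pr(\ell>0)/(12k)+e^{-k^2}.$$
Averaging over what was revealed and over the cells,
$$P(f=-1,\ 0<\ell\le1)\le P(D)/(12k)+2e^{-k^2}+k^{10}4^{-k}.$$
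As $P(D)\ge2^{-k-1}$, this contradicts (1).

*Step 3: a flat bucket confines $w_J$.* We use the principle that a large subset of the cube is thin in few directions, which also appears in Diakonikolas et al. (2026). Fix a bucket $\beta$ of $J$. Let $W$ be the finite set of vectors $w_J$, over all $g$ for which $\beta$ is flat. Choose $Y\subseteq W$ with $|Y|\le r$ to maximize $\operatorname{vol}(Y)r^{-|Y|}$. Here $\operatorname{vol}(Y)$ is the volume of the parallelepiped spanned by $Y$, and $\operatorname{vol}(\emptyset)=1$.

Suppose $|Y|=r$. By maximality, each member of $Y$ is at distance at least $r$ from the span of the others. The vectors of the dual basis therefore have length at most $1/r$. On at least half of $\beta$, all $r$ linear forms lie in their unit intervals. Any two points of this half satisfy $\|\Pi(x-x')\|\le1$, where $\Pi$ projects onto the span of $Y$. Then (F3) gives $4^{-k}/2\le2e^{-ck^2}$, which is false.

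So $|Y|<r$. By maximality again, every member of $W$ is within distance $r$ of $V_\beta=\operatorname{span}Y$.

*Step 4: counting.* Given $g$, take $V_\beta$ for a flat bucket in each flat block, and all of $\mathbb R^J$ in the other blocks. Their direct sum $V$ satisfies
$$\dim V\le k^{12}+k^9\lceil d/k^{10}\rceil\le3d/k,\qquad\operatorname{dist}(w,V)\le r\sqrt m=k^7.$$
At most $(B+1)^m\le2^d$ spaces $V$ arise. Fix a $(1/k)$-net of the ball of radius $k^7$, of size at most $(3k^8)^d$. Then $w=v+u+e$, with $v\in V$, $u$ in the net and $\|e\|\le1/k$. Define
$$S_g=\{x\notin A:f(x)=-1,\ \langle v+u,x\rangle-\psi\ge1/2\}.$$
By the choice of the median and Hoeffding's inequality, $P(S_g)\ge\varepsilon/4-e^{-k^2/8}\ge\varepsilon/8$.

For fixed $V$ and $u$, these sets have VC dimension at most $3d/k+1$. Apply (F1) with $U=I_d$ to each of the $k^{O(d)}$ pairs $(V,u)$. With probability at least $1-\delta/4$, every $S_g$ contains at least $\varepsilon N/32$ sample points.

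A point of $S_g$ lies in the error set of $g$ unless $\langle e,x\rangle\le-1/2$. Let $b=\lceil\varepsilon N/64\rceil\ge d$. If $b$ sample points satisfy this inequality for some $\|e\|\le1/k$, their sum has length at least $bk/2$. It then has inner product at least $bk/4$ with a member of a fixed $\frac12$-net of the unit sphere. The probability of this is at most
$$\binom Nb5^d\exp(-bk^2/32)\le\exp(-b)\le\delta/4,$$
because $\binom Nb\le2^{(k+8)b}$. Outside the two failure events, at least $\varepsilon N/64$ sample points remain in each error set. □

### 2.2 Upper Bounds

**Lemma 3** *Let $j=\lceil C(\sqrt{\gamma N\Delta}+\Delta)\rceil$. There is an event of probability at least $1-\delta/2$, determined by the hard examples, on which their number $H$ is at most $\gamma N+j$ and every minimizer errs on at most $j$ easy examples.*

**Proof:** Bernstein's inequality bounds $H$, and in particular gives $H=O(\gamma N+\Delta)$. By (F2) and the bounded differences inequality,
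$$\max_g\Big|\sum_{i\text{ hard}}y_ig(x_i)\Big|=O(\sqrt{H\Delta})$$
with probability at least $1-\delta/4$. A minimizer $g$ makes no more mistakes than $f$. Its mistakes on easy examples therefore number at most $\frac12\sum_{i\text{ hard}}y_i(g(x_i)-f(x_i))\le j$. □

**Proof of Theorem 1(a):** Let $\varepsilon=2^{-k}$ be the least power of two that is at least $C_2$ times the bracket in (a), for a large constant $C_2$. We may assume $\varepsilon\le1/4$. Note that $k\le\log_2(N/d)$.

If $\gamma\le k\varepsilon$, Lemma 2 applies. If $\gamma>k\varepsilon$, then $\varepsilon N\ge C_2^2\gamma\Delta/\varepsilon\ge C_2^2k\Delta$, and (F1) applies with $U=I_d$. In both cases, with probability at least $1-\delta/2$, every error set of mass at least $\varepsilon$ contains at least $\varepsilon N/64>j$ examples. By Lemma 3, no minimizer has such an error set. As $P(A)\le1/2$, we get $\tau\le2\varepsilon$. □

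**Proof of Theorem 1(b):** We extend the stable compression argument of Bousquet et al. (2020). Condition on hard examples satisfying Lemma 3. We may assume $j\le N/4$, so there are at least $N/4$ easy examples.

Consider the refitted minimizer $\theta(R)$ of largest bias. By the optimality conditions and Carathéodory's theorem, there is $R_0\subseteq R$ of size at most $d+1$ such that $\theta(R')=\theta(R)$ whenever $R_0\subseteq R'\subseteq R$.

Color the easy examples independently and uniformly red, green or blue. Given the sample, with probability at least $3^{-(j+d+1)}$ all easy members of $R_0$ are red and all easy mistakes are blue. In that case $\theta(R)=\theta(G\cup\mathrm{Red})$, where $G$ is the hard part of $R_0$, and this classifier makes no green mistake.

For fixed $G$, the probability that $\theta(G\cup\mathrm{Red})$ exists, has bias above $\varepsilon$ and makes no green mistake is at most $(1-\varepsilon/3)^{N/4}$. The number of choices for $G$ is at most $\exp(d+1+\sqrt{H(d+1)})=e^{O(j)}$. Hence
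$$\Pr(\tau>\varepsilon)\le e^{O(j)-\varepsilon N/12},$$
which is at most $\delta/2$ for $\varepsilon=Cj/N$. □

### 2.3 Lower Bounds

**Proof of Theorem 1(c):** We use Fano's method. Let $\kappa$ be a small constant, and choose a power of two $q$ and a number $\lambda\le1$ as follows.

- If $\gamma\ge d/N$, take $q\in(\gamma/2,\gamma]$ and $\lambda=\kappa\sqrt{d/(qN)}$.
- Otherwise, take $q\in(\kappa^2d/(2N),\kappa^2d/N]$ and $\lambda=1$.

In both cases $\lambda^2qN\le\kappa^2d$ and $\lambda q\ge c(\sqrt{\gamma d/N}+d/N)$.

Let $Q$ be a subcube of mass $q$. It has $n\ge d/3$ free coordinates. Random choice gives $\lceil e^{n/20}\rceil$ vectors $\sigma\in I_n$ with pairwise inner products at most $n/2$ in absolute value. Let $f_\sigma$ be the halfspace equal to $\operatorname{sgn}\langle\sigma,x\rangle$ on $Q$ and to $-1$ elsewhere. By the central limit theorem, any two of these differ on at least a quarter of $Q$.

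Choose $\sigma$ uniformly, and make each point of $Q$ hard independently with probability $1-\lambda$. If a point of $Q$ occurs $\nu$ times, the law of its labels given $\sigma$ has $\chi^2$ divergence $\lambda^2(2^\nu-1)$ from fair coins. Moreover,
$$\mathbb E2^\nu-1=(1+2^{-d})^N-1\le e^4N2^{-d}.$$
Relative entropy is at most $\chi^2$ divergence and adds over points. The sample thus carries at most $e^4\lambda^2qN\le e^4\kappa^2d$ nats of information about $\sigma$. By Fano's inequality, every estimator of $\sigma$ fails with probability at least $1/2$.

Each point is unsampled with probability at least $e^{-5}$, and these events are negatively correlated. By Chebyshev's inequality, two given targets differ on unsampled mass at least $e^{-5}q/8$, except with probability $O(2^{-n})$. With probability $1-o(1)$, this holds for all pairs.

Estimate $\sigma$ by the target nearest to the learner's output on the unsampled part of $Q$. It follows that, with probability at least $1/3$, the output differs from $f_\sigma$ on mass at least $e^{-5}q/16$ there. Given $\sigma$ and the sample, each such point is easy with probability $\lambda$. Thus $\mathbb E\tau\ge c\lambda q$ on average, and hence in some configuration. □

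For Gaussian data, an iterated logarithm of the kind in (d) appears in the capacity of the negative perceptron, which Montanari et al. (2024) obtain by a second moment argument. It is also related to the many-faceted 0/1 polytopes of Bárány and Pór (2001).

**Proof of Theorem 1(d):** Take $f\equiv-1$ and $A=\emptyset$. We need a halfspace whose positive region is large and contains no sample point.

Put $n=\lfloor d/2\rfloor$ and $t=\min(\sqrt{\ln N},d^{1/3})$. Then $t^2\ge3\ln d$ and $\ln t\ge\frac13\ln\ln N$. Let $w$ be a uniform point of $([-2,-1]\cup[1,2])^n$, scaled to unit length, so that $\|w\|_\infty\le2/\sqrt n$.

Tilt the uniform measure on $I_n$ by $e^{\lambda\langle w,x\rangle}$, with $\lambda=t+5$. Under the tilt, $\langle w,x\rangle$ has mean $\sum_i w_i\tanh(\lambda w_i)\in[t+2,t+5]$ and variance at most 1. It therefore lies in $[t,t+7]$ with probability at least $3/4$. Since $\sum_i\ln\cosh(\lambda w_i)\ge\lambda^2/2-\lambda$, undoing the tilt gives
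$$P(\langle w,x\rangle\ge t)\ge p_0=e^{-t^2/2-O(t)},$$
where we take $p_0$ to be a power of two independent of $w$.

Let $K_w$ consist of the points whose first $n$ coordinates are in the top fraction $p_0$ by $\langle w,x\rangle$, and whose next $s$ coordinates equal 1. Almost surely there are no ties, so $K_w$ is the positive region of a halfspace. Its mass is $p=2^{-s}p_0$. Since $Np_0\ge N^{0.45}\ge d\ln t$ and $N\le2^{d/2}$, we can choose $0\le s\le d/2$ with
$$\tfrac1{80}d\ln t<Np\le\tfrac1{40}d\ln t.$$

For an independent copy $w'$, put $\rho=\langle w,w'\rangle$ and $\omega=P(K_w\cap K_{w'})/p\le1$. Hoeffding's inequality for $w+w'$ gives
$$\omega\le\frac{e^{-t^2/(1+\rho)}}{p_0}\le\exp\Big(-\frac{1-\rho}{2(1+\rho)}t^2+O(t)\Big).$$
Let $X$ be the probability over $w$ that $K_w$ misses the sample. Then
$$\frac{\mathbb EX^2}{(\mathbb EX)^2}=\mathbb E_{w,w'}\Big(\frac{1-2p+\omega p}{(1-p)^2}\Big)^N\le\mathbb E_{w,w'}e^{2Np\omega}.$$
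We split the last expectation into three ranges.

- If $\rho\le0.1$, then $\omega\le e^{-0.4t^2}\le d^{-1.2}$. The contribution is at most $1+o(1)$.
- If $0.1<\rho\le1-t^{-1/2}$, then $\omega\le e^{-t}$, so the integrand is $e^{o(d)}$. By Hoeffding's inequality over the signs, this range has probability at most $e^{-n/800}$.
- If $\rho>1-t^{-1/2}$, the unscaled $w'$ lies in a cylinder about $w$ of length $2\sqrt n$ and radius $O(t^{-1/4}\sqrt n)$. By volume, this has probability at most $(Ct^{-1/4})^{n-1}\le t^{-d/10}$. The integrand is at most $t^{d/20}$.

Hence $\Pr(X>0)\ge(\mathbb EX)^2/\mathbb EX^2=1-o(1)$. An empty $K_w$ gives a minimizer with $\tau=p$. □

In the regime of Beigman and Beigman Klebanov (2009), $\gamma$ is constant and $N=c_12^d$ with $0<c_1<4$. Parts (a) and (c) show that the worst-case bias there is $\Theta(\sqrt{\ln N/N})$, rather than $\Theta(1/\sqrt N)$. Their upper estimate accounts for the label imbalance in one fixed region, whereas a minimizer chooses among many regions.

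## 3 Voted Perceptron

We now turn to the algorithm of Freund and Schapire (1999). The offset is treated in the usual way, as the weight of a constant feature; Beigman and Beigman Klebanov (2009) print a different update for it.

**Algorithm 1** Voted Perceptron

- *Training:* Set $w_1=0$. For $t=1,\dots,N$, let $h_t(x)=\operatorname{sgn}\langle w_t,\tilde x\rangle$ and $w_{t+1}=w_t+\frac12(y_t-h_t(x_t))\tilde x_t$.
- *Forecasting:* On input $x$, output $\operatorname{sgn}\sum_{t=1}^Nh_t(x)$.

**Theorem 4** *For every sufficiently small $\gamma>0$ there is a configuration with $d=O(\ln(1/\gamma))$ such that, for every $N\ge1/\gamma$, with probability at least $0.99$ the voted perceptron has*
$$\tau\ge\gamma^{C/\ln\ln(1/\gamma)}.$$

Without hard instances the perceptron makes a bounded number of mistakes (Novikoff, 1962), and its bias tends to zero. The persistent error is therefore caused by the hard cases.

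### 3.1 Hinge Loss

**Definition 2** *The* **hinge loss** *of $w$ at margin zero is $L(w)=\mathbb E\max(0,-y\langle w,\tilde x\rangle)$, where $(x,y)$ is a fresh example.*

**Lemma 5** *We have $\|w_{N+1}\|^2\le(d+1)N$ and $\frac1N\sum_t\mathbb EL(w_t)\le(d+1)/2$.*

**Proof:** At every step,
$$\|w_{t+1}\|^2-\|w_t\|^2\le d+1-2\max(0,-y_t\langle w_t,\tilde x_t\rangle).$$
Sum over $t$ for the first claim, and take expectations for the second. □

### 3.2 Adversarial Annotation Noise

For every $k$ there is a halfspace $f_0$ on $I_k$ that requires integer weights of size $k^{(1/2-o(1))k}$ (Håstad, 1994; Alon and Vũ, 1997). In particular, for large $k$, no integer vector $u$ with $\|u\|_\infty\le k^{k/3}$ represents $f_0$, whatever the offset. De et al. (2014) used such functions to limit how well first moments determine a halfspace.

Keeping the weights small is not enough for our purpose, since a vote of wrong hyperplanes can be right. We add a rare easy case that the perceptron keeps forgetting.

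Let $m=\lceil\log_2(1/\gamma)\rceil$, and let $k$ be least with $k^{k/4}\ge2^m$. Then $k=O(m/\ln m)$. An instance is
$$x=(s,a,z,r)\in I_1\times I_k\times I_{4k}\times I_m,$$
so $d+1\le k^2$. Write $f_0=\operatorname{sgn}\ell_0$, with $\ell_0$ affine, injective and nonzero on $I_k$. Let $a^*$ maximize $\ell_0$. For small $\kappa>0$, put
$$f(x)=\operatorname{sgn}\Big(\ell_0(a)-\tfrac{1+s}2\ell_0(a^*)+\kappa\big(\textstyle\sum_iz_i-4k+1\big)\Big).$$
When $s=-1$, we have $f(x)=f_0(a)$. When $s=1$, the target is positive exactly on
$$S=\{s=1,\ a=a^*,\ z=(1,\dots,1)\},\qquad P(S)=2^{-5k-1}.$$
The hard set is $A=\{s=-1,\ r=(1,\dots,1)\}$, of mass $2^{-m-1}\le\gamma$.

### 3.3 Lower Bound on Hinge Loss

For an integer weight vector $w$, let $u$ and $v$ be its parts on $a$ and $z$.

**Lemma 6** *Always $L(w)\ge2^{-m-2}\|u\|_\infty$. If $\|u\|_\infty\le k^{k/3}$, then also $L(w)\ge2^{-k-3}\|v\|_\infty$, and with probability at least $2^{-k-3}$ a fresh example has $s=-1$ and is misclassified.*

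**Proof:** On $A$ the label is a fair coin and $a$ is uniform. The conditional loss there is $\frac12\mathbb E[|\langle w,\tilde x\rangle|\mid A]\ge\frac12\|u\|_\infty$, which gives the first claim.

For $s=-1$, write $\langle w,\tilde x\rangle=b(a)+\xi$, where $\xi$ is the contribution of $(z,r)$. If $\|u\|_\infty\le k^{k/3}$, some $a$ has $\operatorname{sgn}b(a)\ne f_0(a)$. This choice of $(s,a)$ has mass $2^{-k-1}$, and each of its instances is labeled $f_0(a)$ with probability at least $1/2$.

The variable $\xi$ is symmetric. So the prediction differs from $f_0(a)$ on at least half of these instances. Also $\mathbb E\max(0,-f_0(a)\xi)=\frac12\mathbb E|\xi|\ge\frac12\|v\|_\infty$. Both remaining claims follow. □

Call $w$ *small* if $\|u\|_\infty\le k^{k/3}/2$ and $\|v\|_\infty\le2^{5k/4}$.

**Corollary 7** $\frac1N\sum_t\Pr(w_t\text{ is not small})\le2^{-k/5}$.

**Proof:** By Lemma 6, a vector that is not small has $L(w)\ge2^{k/4-3}$. Apply Lemma 5 and Markov's inequality. □

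### 3.4 Lower Bound on τ Under Exact Dynamics

**Lemma 8** *Let $h$ be the classifier reached after $T=2^{4k}$ steps from a small vector. If $x$ and $x'$ differ only in $z$, then $|\Pr(h(x)=1)-\Pr(h(x')=1)|\le2^{-k/5}$.*

**Proof:** Relabel $S$ as negative. This alters the run with probability at most $TP(S)=2^{-k-1}$, and makes the law of the examples invariant under flipping any $z_i$. Since $T\le k^{k/3}/2$, Lemma 6 applies throughout the run. Each step is thus a mistake with conditional probability at least $p=2^{-k-3}$.

Fix $i$ and let $X=|v_i|$, with initial value $X_0$. Each mistake changes $X$ by one. Suppose $X>0$ and an example causes a mistake that increases $X$. Flipping its $z_i$ lowers $y\langle w,\tilde x\rangle$, and so gives an equally likely mistake that decreases $X$. Hence $X$ is a supermartingale until it reaches zero.

Stop $X$ at $0$ or $R=\lceil2^{3k/2}\rceil$. It stops at $R$ with probability at most $X_0/R$. Before stopping, $X(2R-X)$ falls by at least $p$ per step in expectation, so the expected stopping time is at most $2RX_0/p$. The probability that $v_i$ has not visited zero within $T$ steps is therefore at most
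$$\frac{X_0}R+\frac{2RX_0}{pT}=O(2^{-k/4}).$$

Once $v_i=0$, flipping $z_i$ in all later examples preserves their law and negates only $v_i$ in the final vector. So flipping $z_i$ in the test instance changes $\Pr(h(x)=1)$ by $O(2^{-k/4})$. Sum over the $4k$ coordinates and account for the relabeling. □

**Proof of Theorem 4:** For small $\gamma$ we have $N\ge1/\gamma\ge2^{11k}$. Let $\pi(x)=\frac1N\sum_t\Pr(h_t(x)=1)$. For $t>T$, condition on $w_{t-T}$ and use Corollary 7 and Lemma 8. Whenever $x$ and $x'$ differ only in $z$, this gives
$$|\pi(x)-\pi(x')|\le T/N+2\cdot2^{-k/5}.\tag{2}$$

Consider the sum of the weights on $s$ and on the constant feature. At step $t$ it changes by $f(x_t)-h_t(x_t)$ if $s=1$, and by zero otherwise. Its final expectation is therefore $2N(P(S)-\mathbb E_x[\pi(x)\mathbf 1_{s=1}])$. By Lemma 5, its absolute value is at most $2k\sqrt N$. Hence
$$\mathbb E_x[\pi(x)\mathbf 1_{s=1}]\le P(S)+k/\sqrt N\le2P(S).$$

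The set $\{s=1,a=a^*\}$ has mass $2^{4k}P(S)$, so $\pi$ averages at most $2^{1-4k}$ on it. By (2), $\pi$ averages at most $3\cdot2^{-k/5}$ on $S$.

The vote at $x$ is positive with probability at most $2\pi(x)$. By Markov's inequality, at least half of $S$ is misclassified with probability at least $1-12\cdot2^{-k/5}\ge0.99$. All of $S$ is easy, so $\tau\ge2^{-5k-2}$. Since $k=O(m/\ln m)$, the theorem follows. □

## 4 Discussion

Under 0-1 loss, hard cases cost $\sqrt{\gamma d/N}$, and within the range of Theorem 1(c) no learner can avoid this cost. When this term dominates, halving the rate of hard cases improves the bound as much as doubling the sample. Careless tie-breaking costs at most a further $(d/N)\ln\ln(N/d)$. In particular, without noise, $O((d/\varepsilon)\ln\ln(1/\varepsilon))$ uniform examples suffice for every consistent halfspace to have small error $\varepsilon$. Refitting removes the iterated logarithm, and the proof of that part holds for any distribution of instances.

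The voted perceptron is more fragile than its simplified model suggested. Its bias admits no bound of the form $C\gamma^c$, even with unlimited data. The polynomial-time guarantee of Diakonikolas et al. (2026) shows that tractability does not force such behavior.

These results have limits. The iterated logarithm is shown to be necessary only for $d^3\le N\le2^{d/2}$. Theorem 4 is asymptotic in $\gamma$, and we do not prove a matching upper bound here. Finally, all our coins are fair, so annotators with systematic preferences on hard cases call for a separate analysis.
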